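# Graph Community Detection from Unbalanced Coarse Measurements: The Error Exponent and Sharp Recovery Conditions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a stochastic block model that is observed only through the edge counts between $m$ groups of about $r$ nodes each. The goal is to find exactly how many members of each community every group contains. Ghoroghchian, Dasarathy and Draper bounded the error of this task after binarizing the counts, for groups that have equal sizes and are split evenly among the communities they meet. We remove the binarization and these constraints. For two broad classes of priors, we prove upper and lower error bounds with the same leading exponent, and we attain the upper bound in polynomial time. The number of possible group compositions may be far larger than $m$, and pure groups are not required. Sharp recovery thresholds follow. For example, if the groups are chosen without regard to the communities and $r\to\infty$, the threshold is $m(p-q)^2=4r[p(1-p)+(K-1)q(1-q)]\log m$.

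## 1 Introduction

Many networks are recorded at a lower resolution than the one at which they operate. An electrode aggregates many neurons, and a regional statistic aggregates many people. The recorded object is a weighted graph whose nodes, called *c-nodes*, are groups of fine nodes. Each c-node has a *profile*, which counts its members in each of the $K$ communities.

Ghoroghchian et al. (2021) introduced the problem of recovering these profiles when the fine graph follows a stochastic block model (SBM). Their main theorem bounds the error through a Chernoff–Hellinger divergence of the binarized coarse graph. It assumes that all c-nodes have the same size and are *balanced*, that is, split equally among at most $\nu$ communities. They left open the removal of binarization, homogeneity and balance.

Balance keeps the number of profiles bounded, so that each profile can be treated as a community of an ordinary SBM. However, an instrument that does not know the communities will rarely make a balanced measurement. Without balance there are of order $r^{K-1}$ profiles, and neighbouring profiles differ by a single fine node. It may happen that no two c-nodes share a profile and that no c-node is pure. This paper gives sharp recovery conditions in that setting.

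**Contributions:**

- We bound the optimal failure probability from above and below in terms of one exponent (Theorem 1). The result uses the full edge weights and allows unbalanced profiles, unequal sizes and unrestricted overlap. A polynomial-time estimator attains the upper bound.
- We derive thresholds with sharp constants for profiles spread over the simplex, and for measurements made independently of the communities (Corollary 1).
- We show that, when community proportions are unequal, the order of the threshold depends on their arithmetic properties (Corollary 2).

**Related Work:** For a fixed number of communities, the exact recovery threshold is due to Abbe and Sandon (2015) in the general SBM. It was extended to labeled edges by Yun and Proutiere (2016), and to general weights by Dreveton et al. (2023). Liu et al. (2026) attain it by variational EM. This literature already yields the threshold for balanced measurements, and we do not claim that special case as new. These results do not cover a growing set of profiles.

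Mixed membership methods estimate continuous memberships approximately, and use pure nodes for identification (Jin et al., 2017; Mao et al., 2017). Hoffmann (2023) and Adel et al. (2026) give inference methods for aggregated networks. Davison and Ward (2026) characterize exact recovery from aggregated relational data. There, each individual node reports its edge counts into a fixed number of sets, so each unknown is one of $K$ labels. In our problem both endpoints of every edge are aggregated.

Our proof borrows the leave-one-out refinement of Gao et al. (2017), a matrix factorization inequality found in Bhojanapalli et al. (2016), and the tilting argument of Shannon et al. (1967). The main new ingredients are uniform estimates for the edge weight distributions (Lemma 1), and the use of integrality to resolve the rotation in a spectral embedding (Lemma 2).

## 2 Model

The fine graph has $n$ nodes in a fixed number $K\ge2$ of communities, and adjacency matrix $W$. Given the communities, distinct nodes are joined independently, with probability $p=\alpha f$ inside a community and $q=\beta f$ otherwise. Here $\alpha\ne\beta$ are positive constants and $f$ is a scaling factor. Put $\delta=p-q$.

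The rows of $B\in\{0,1\}^{m\times n}$ have disjoint supports, of sizes $r_1,\dots,r_m$. We observe these sizes and
$$\tilde W=BWB^\top .$$
The profile $\phi_i\in\mathbb Z_{\ge0}^K$ counts the nodes of each community in the $i$-th support, and $\Phi$ is the matrix with rows $\phi_i$. We write $|a|=\sum_k a_k$, so $|\phi_i|=r_i$.

As in Ghoroghchian et al. (2021), the profiles are i.i.d. from a prior $s$, and $p,q,s$ are known. An estimator *fails* unless it returns $\Phi$ up to a permutation of the columns. The MAP estimator is the one that minimizes the failure probability.

We let $m\to\infty$, and allow $f$, $r$ and $s$ to depend on $m$. Throughout, for a constant $c_0>0$,
$$c_0r\le |a|\le r\ \text{ on the support of }s,\qquad \max(p,q)\le1-c_0,\qquad \log r=o(m).$$
The letters $c,C$ denote positive constants that do not depend on $m$ and may change between occurrences.

Let $P_{N,k}$ be the law of a sum of $N$ independent Bernoulli variables, $k$ with parameter $p$ and $N-k$ with parameter $q$. For profiles $a,b$, write $P_{a,b}=P_{|a||b|,\,a\cdot b}$. Given $\Phi$, the entries of $\tilde W$ on and above the diagonal are independent. For $i\ne j$ we have $\tilde W_{ij}\sim P_{\phi_i,\phi_j}$. On the diagonal, $\tilde W_{ii}/2\sim P_{N,k}$ with $N=\binom{r_i}2$ and $k=(\|\phi_i\|^2-r_i)/2$.

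For $\phi\sim s$, define
$$\Sigma=\mathbb E\,\phi\phi^\top,\qquad \lambda=\lambda_{\min}(\Sigma),\qquad \|x\|_\Sigma=\|\Sigma^{1/2}x\|,\qquad z(x)=\|\Sigma^{-1/2}x\|.$$
We consider two classes of priors.

**Definition 1.** The prior is *anchored* if, for each $k$, the profile $\phi$ is a multiple of $e_k$ with probability at least $c_0$.

**Definition 2.** The prior is *diffuse* if there are an integer $\ell\in[c_0\sqrt r,r]$ and a probability vector $\theta$ such that:

1. $c_0\Sigma\preceq r^2\theta\theta^\top+\ell^2\,\mathrm{Id}\preceq \Sigma/c_0$ and $\mathbb E\,e^{c_0z(\phi)^2}\le2$;
2. $\sum_a\min\{s(a),s(a+j(e_k-e_l))\}\ge c_0$ for all $k\ne l$ and $j\in\{1,\dots,\ell\}$.

An anchored prior has some pure c-nodes and is otherwise arbitrary. A diffuse prior fluctuates at scale $\ell$ and needs no pure c-nodes.

Let $g$ be the greatest common divisor of all entries of all profiles in the support of $s$. Define the candidate sets and their difference lattice,
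$$\Upsilon_\rho=\{a\in g\mathbb Z_{\ge0}^K:|a|=\rho\},\qquad \mathbb L=\{v\in g\mathbb Z^K:\mathbf 1\cdot v=0\},$$
and put
$$\Delta=\min_{v\in\mathbb L\setminus\{0\}}\|v\|_\Sigma,\qquad I(v)=\frac{mf\|v\|_\Sigma^2}{r^2},\qquad I=\frac{mf\Delta^2}{r^2}.$$
We have $\sqrt\lambda\le\Delta\le\sqrt2\,gr$. Anchored priors have $\lambda\ge cr^2$ and $g\le r$. Diffuse priors have $\lambda\ge c\ell^2\ge cr$ and $g=1$. In both classes, therefore,
$$c\le\Delta\le C\lambda,\qquad \lambda\le\|\Sigma\|\le r^2,\qquad \mathbb E\,e^{cz(\phi)^2}\le2. \tag{1}$$

The likelihood has one symmetry besides relabelling. The reflection $J=\frac2K\mathbf 1\mathbf 1^\top-\mathrm{Id}$ preserves sizes and inner products, and it is not a permutation when $K\ge3$. Let $\Gamma$ be the finite group of all matrices $\Pi$ and $J\Pi$, where $\Pi$ is a permutation matrix. Let $\Gamma_s$ be the group of permutation matrices that preserve $s$.

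**Definition 3.** The *asymmetry* of the prior is
$$\chi=\min_{T\in\Gamma\setminus\Gamma_s}\ \max_H\ |\mathbb EH(\phi)-\mathbb EH(T\phi)|,$$
where $H:\mathbb R^K\to[-1,1]$ ranges over functions with $|H(x)-H(y)|\le z(x-y)$. We write $H_T$ for a maximizer, and set $\chi=1$ if $\Gamma_s=\Gamma$.

## 3 Recovery without the balance constraint

### 3.1 Main Results

For two laws $P,P'$, let $d_t(P,P')=-\log\sum_xP(x)^{1-t}P'(x)^t$. For profiles $a,a'$ of equal size, define
$$D_t(a,a')=\mathbb E\,d_t(P_{a,\phi},P_{a',\phi}),\qquad w(a,a')=\min_{0\le t\le1}s(a)^{1-t}s(a')^te^{-mD_t(a,a')}.$$
We set $w(a,a')=0$ unless both profiles are in the support of $s$. The error exponent is
$$\mathcal E=-\log\max_{v\in\mathbb L\setminus\{0\}}\Omega(v),\qquad\text{where }\ \Omega(v)=\sum_aw(a,a+v).$$

**Theorem 1.** *Let the prior be anchored or diffuse, and fix $\varepsilon\in(0,1)$. There are $c,C>0$ such that the following hold for all large $m$.*

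*(a) We have*
$$\mathbb P(\mathrm{MAP\ failure})\ge c\min\{1,\,me^{-(1+\varepsilon)\mathcal E}\}-e^{-cm}.$$
*Moreover, the failure probability tends to one if $me^{-(1+\varepsilon)\mathcal E}\to\infty$.*

*(b) If $I\ge c_0\log m$ and $\chi\ge c_0\Delta/\lambda$, then*
$$\mathbb P(\mathrm{MAP\ failure})\le me^{-(1-\varepsilon)\mathcal E}+Ce^{-I/\varepsilon}+Ce^{-cm\chi^2}.$$
*The same bound holds for an estimator that runs in time polynomial in $m$ and $r$.*

The next corollary verifies the hypotheses and evaluates the exponent in three settings. Write
$$\sigma^2(x,y)=p(1-p)\,x\cdot y+q(1-q)(1-x\cdot y),\qquad \kappa=\frac{(p-q)^2}{4[p(1-p)+(K-1)q(1-q)]}.$$

**Corollary 1.** *Consider any of the following settings.*

*(i) Balanced measurements. All sizes equal $r$, and $\phi/r$ has a fixed positive law on the uniform probability vectors with at most $\nu$ nonzero entries. Let*
$$\mathcal E_0=m\min_{a\ne a'}\max_tD_t(a,a')\asymp mr^2f .$$

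*(ii) Unbalanced measurements. All sizes equal $r\to\infty$, and $s(a)\propto\pi(a/r)$ on all profiles of size $r$. Here $\pi$ is a fixed, positive, continuous density on the simplex. Let*
$$\mathcal E_0=\frac{m(p-q)^2}8\min_{x,v}\int\frac{(v\cdot y)^2}{\sigma^2(x,y)}\,\pi(y)\,dy,$$
*where $x$ ranges over the simplex and $v$ over nonzero integer vectors with sum zero.*

*(iii) Blind measurements. The fine labels are i.i.d. uniform and independent of $B$. The sizes are i.i.d. in $[c_0r,r]$, and $r\to\infty$. Let*
$$\mathcal E_0=-\log\mathbb E\,e^{-\kappa m/r_1},$$
*which equals $\kappa m/r$ when all sizes equal $r$.*

*If $\liminf\mathcal E_0/\log m>1$, then $\Phi$ is recovered in polynomial time with probability tending to one. If $\limsup\mathcal E_0/\log m<1$, every estimator fails with probability tending to one.*

*In the former case, suppose also that $r^2f\to0$ in (i), or that $f\to0$ in (ii) and (iii). Then*
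$$\mathbb P(\mathrm{MAP\ failure})=me^{-(1+o(1))\mathcal E_0}.$$

We draw three observations.

1. Larger groups help in (i), leave the leading exponent unchanged in (ii), and hurt in (iii). The benefit of coverage reported by Ghoroghchian et al. (2021) thus depends on the balance constraint.
2. For $K=2$ and uniform $\pi$, convexity and symmetry place the minimum in (ii) at $x=(\frac12,\frac12)$. The threshold is then $m(p-q)^2=12[p(1-p)+q(1-q)]\log m$.
3. If $p,q$ are constant and all $n=mr$ nodes are grouped blindly, the critical number of groups is $(1+o(1))\sqrt{n\log n/(2\kappa)}$.

**Table 1.** Recovery conditions for equal sizes. The last two rows assume $r\to\infty$.

| Measurements | Number of profiles | Ghoroghchian et al. (2021) | Order of the sharp threshold |
|---|---|---|---|
| Balanced | bounded | $r^2f\ge C$ suffices | $mr^2f\asymp\log m$ |
| Unbalanced | $\asymp r^{K-1}$ | not covered | $mf\asymp\log m$ |
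| Blind | $\asymp r^{K-1}$ | not covered | $mf/r\asymp\log m$ |

**Remark 1.** The bound in Theorem 1 of Ghoroghchian et al. (2021) is a sum, over pairs of balanced profiles, of $e^{-mD^{\rm bin}(a,a')}$. Here
$$D^{\rm bin}(a,a')=\max_t\sum_bs(b)\big[(1-t)U_{ab}+tU_{a'b}-U_{ab}^{1-t}U_{a'b}^t\big],$$
and $U_{ab}$ is the probability under $P_{a,b}$ of reaching the level $r^2(\tilde\tau p+(1-\tilde\tau)q)$. Data processing, $-\log x\ge1-x$ and the weighted AM–GM inequality give $\max_tD_t\ge D^{\rm bin}$ for every $\tilde\tau$. Our exponent is therefore never smaller.

Their bound has neither the factor $m$ nor an additive term. Both are needed for recovery of the whole matrix, as two examples show.

- Take $K=2$, $r=1$, uniform $s$ and $f=\log m/m$. Their expression equals $m^{-(\sqrt\alpha-\sqrt\beta)^2/2}$ and tends to zero. Yet recovery is impossible when $(\sqrt\alpha-\sqrt\beta)^2<2$ (Abbe and Sandon, 2015).
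- Take $K=4$, $\nu=2$, $p>q$, $\tilde\tau=1/8$ and $r^2f\to\infty$. Spread mass $0.99$ evenly over the six mixed profiles. Then $U_{ab}$ tends to the indicator that the supports meet, so every $D^{\rm bin}$ eventually exceeds $0.08$. With probability $0.99^m$ no c-node is pure, and then $\Phi$ and $\Phi J$ have equal posterior probability. They are inequivalent if all six mixed profiles occur. Failure thus has probability at least $(\frac12-o(1))\,0.99^m$.

### 3.2 Proof Techniques

We work directly with the laws $P_{N,k}$. The following estimates hold whether a typical edge weight is small or large.

**Lemma 1.** *Let $0\le k,k',k''\le N$, $h=k'-k$ and $\iota=fh^2/N$. Let $V$ be the variance of $P_{N,k}$, let $F=\log(P_{N,k'}/P_{N,k})$, and let $d_t=d_t(P_{N,k},P_{N,k'})$. Uniformly in $t\in[0,1]$:*

*(a) The quantities $d_t$, $|\partial_td_t|$, $|\partial_t^2d_t|$ and $\mathrm{KL}(P_{N,k}\|P_{N,k'})$ are at most $C\iota$, and $d_{1/2}\ge c\iota$.*

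*(b) $d_t=t(1-t)\delta^2h^2/(2V)+O(\iota\sqrt{|h|/N})$.*

*(c) If $X\sim P_{N,k''}$, then $\log\mathbb E\,e^{tF(X)}\le C\iota+Cf|h||k''-k|/N$.*

The estimator has two stages.

#### 3.2.1 Stage one: Rotating the embedding onto the lattice

Define
$$Y=\big(\tilde W+p\,\mathrm{diag}(r_i)-q\,(r_ir_j)_{i,j}\big)/\delta,$$
so that $\mathbb E[Y\mid\Phi]=\Phi\Phi^\top$. Fix a $1/(mr^2)$-net $\mathcal N$ of the orthogonal group $O(K)$, of size $(mr)^{O(1)}$.

Stage one is run on an index set $\mathcal J\subseteq[m]$, and $\operatorname{avg}$ denotes the average over $j\in\mathcal J$.

1. In the spectral decomposition of $Y_{\mathcal J\times\mathcal J}$, keep the positive parts of the $K$ largest eigenvalues. Write the result as $XX^\top$, where $X$ has rows $x_j\in\mathbb R^K$.
2. For $R\in\mathcal N$, let $\psi_j(R)$ be a point of $\Upsilon_{r_j}$ nearest to $Rx_j$ in $\|\cdot\|_\Sigma$.
3. Call $R$ *feasible* if $\operatorname{avg}(Rx_j)(Rx_j)^\top\preceq2\Sigma$ and
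$$|\operatorname{avg}H_T(\psi_j(R))-\mathbb EH_T(\phi)|\le\chi/3\qquad\text{for all }T\in\Gamma\setminus\Gamma_s. \tag{2}$$
4. Return $\psi_j=\psi_j(R)$ for a feasible $R$ minimizing $\operatorname{avg}\|Rx_j-\psi_j(R)\|_\Sigma^2$. If none is feasible, use any $R\in\mathcal N$.

This works because a rotation that keeps most profiles near the lattice must be very close to $\Gamma$. Write $\|A\|_\star=\|\Sigma^{1/2}A\Sigma^{1/2}\|$, so that $\|Ax\|_\Sigma\le\|A\|_\star z(x)$.

**Lemma 2.** *There are $\eta_0,C>0$ with the following property. Suppose that $0<\eta\le\eta_0$, $Q\in O(K)$, $Q\Sigma Q^\top\preceq4\Sigma$, and*
$$\mathbb P\big(\operatorname{dist}_\Sigma(Q\phi,\Upsilon_{|\phi|})\le\eta\Delta\big)\ge1-\eta.$$
*Then $\|Q-T\|_\star\le C\eta\Delta$ for some $T\in\Gamma$.*

#### 3.2.2 Stage two: Decoding one c-node at a time

Let $\psi^{(0)}$ be the output of stage one on $[m]$, and let $\psi^{(i)}$ be its output on $[m]\setminus\{i\}$. For a large constant $M$, compute
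$$\hat a_i\in\operatorname*{arg\,max}_{a\in\Upsilon_{r_i}}\ s(a)\prod_{j\ne i:\ z(\psi_j^{(i)})\le M}P_{a,\psi_j^{(i)}}(\tilde W_{ij}). \tag{3}$$
Choose a permutation $\hat\Pi_i$ maximizing the number of $j\ne i$ with $\hat\Pi_i\psi_j^{(i)}=\psi_j^{(0)}$. The estimate of row $i$ is $\hat\Pi_i\hat a_i$.

Every search is over $(mr)^{O(1)}$ candidates. The required values of $H_T$ solve a linear program of size $r^{O(1)}$, and $P_{N,k}$ is computed by convolution. The running time is therefore polynomial. The supplementary materials contain the full analysis.

### 3.3 Stronger recovery under unequal community proportions

The quantity $\Delta$ is the length of a shortest lattice vector. This has an arithmetic consequence for blind measurements.

**Corollary 2.** *Let the fine labels be i.i.d. from a fixed positive probability vector $\theta$, independently of $B$. Let all sizes equal $r\to\infty$. Then*
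$$I\asymp mf\min_{v\in\mathbb Z^K\setminus\{0\},\ \mathbf 1\cdot v=0}\Big\{(\theta\cdot v)^2+\frac{\|v\|^2}r\Big\}.$$
*There are $c,C>0$ such that polynomial-time recovery succeeds if $I\ge C\log m$, and every estimator fails if $I\le c\log m$, each with probability tending to one. For $K\ge3$:*

- *if $\theta$ is rational, then $I\asymp mf/r$;*
- *for Lebesgue-almost every $\theta$, $I=mf\,r^{-(K-2)/(K-1)+o(1)}$.*

The reason is that the weighted degree of a c-node measures $\theta\cdot\phi_i$ especially accurately. For generic $\theta$, every small integer change of the profile moves this quantity.

## 4 Conclusion and Future Work

We obtained matching error exponents and sharp recovery thresholds for coarse measurements that need not be balanced or homogeneous. Some limits remain. The number $K$ is fixed, the group sizes are comparable, and the parameters are known. Also, when $\mathcal E$ is of order $m\chi^2$ or larger, or much larger than $I$, the additive terms in Theorem 1 may dominate, and we do not determine the exact exponent. This last limit does not affect the thresholds in the corollaries.

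# Supplementary Materials

## A Proofs of the Lemmas in Sec. 3.2

### A.1 Proof of Lemma 1

Write $v_p=p(1-p)$ and $v_q=q(1-q)$, so that $v_p\asymp v_q\asymp|\delta|\asymp f$ and $V\asymp Nf$. Let $X=\sum_jX_j\sim P_{N,k}$ have mean $\mu$. We may assume $h\neq0$.

**A Lipschitz bound.** Let $y$ be one centered summand with parameter $q$. Changing its parameter to $p$ gives
$$L(X):=\frac{P_{N,k+1}(X)}{P_{N,k}(X)}=1+\frac\delta{v_q}\mathbb E[y\mid X]. \tag{4}$$
This ratio lies between $p/q$ and $(1-p)/(1-q)$.

Each function $x\mapsto\mathbb E[X_j\mid X=x]$ is nondecreasing, because $X-X_j$ has a log-concave law. These functions sum to $x$. By exchangeability, the increments of $\mathbb E[y\mid X=x]$ therefore lie in $[0,1/(N-k)]$.

Thus $L$ and $\log L$ are monotone and $C/N$-Lipschitz when $k\le(N-1)/2$. For larger $k$, exchange the roles of $p$ and $q$ and consider $1/L$. Summing unit steps shows that $F$ is monotone and $C|h|/N$-Lipschitz.

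**Upper bounds in (a).** Let $P_t\propto P_{N,k}^{1-t}P_{N,k'}^t$. By Newton's inequalities, $(x+1)P(x+1)/P(x)$ is nonincreasing in $x$ for any Bernoulli sum. The same is then true of $u(x)=(x+1)P_t(x+1)/P_t(x)$. Hence
$$\mathbb E_tX(X-1)=\mathbb E_tXu(X)\le\mathbb E_tX\;\mathbb E_tu(X)=(\mathbb E_tX)^2,$$
so $\operatorname{Var}_tX\le\mathbb E_tX$. Since $F$ is monotone, $\mathbb E_tX$ is monotone in $t$, and so is at most $CNf$. It follows that $-\partial_t^2d_t=\operatorname{Var}_tF\le C\iota$. The remaining upper bounds follow from $d_0=d_1=0$ and $\mathrm{KL}=\partial_td_t|_{t=0}$.

**Lower bounds in (a) and (b).** For any real $u$, Hölder's inequality gives
$$e^{-d_t}\le(\mathbb E_ke^{tuX})^{1-t}(\mathbb E_{k'}e^{-(1-t)uX})^t.$$
Let $V'=V+O(f|h|)$ be the variance of $P_{N,k'}$. For bounded $u$, expanding the logarithms yields
$$d_t\ge t(1-t)\Big[u\delta h-\frac{u^2}2\big(tV+(1-t)V'\big)\Big]-C|u|^3Nf.$$
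Taking $u=\delta h/V$ gives the lower bound in (b). Taking a small constant multiple of this value gives $d_{1/2}\ge c\iota$.

**Upper bound in (b).** First let $h=1$. By symmetry, assume $k\le(N-1)/2$. Let $x$ and $y$ be centered summands with parameters $p$ and $q$. Checking the four outcomes shows that $v_qx-v_py+\delta xy$ has conditional mean zero given $x+y$, and hence given $X$. Combining this with
$$X-\mu=k\,\mathbb E[x\mid X]+(N-k)\,\mathbb E[y\mid X]$$
and (4), we obtain
$$L-1=\frac{\delta(X-\mu)}V+\frac{\delta^2}{v_qV}\cdot\frac{\mathbb E[S_pS_q\mid X]}{N-k}.$$
Here $S_p$ and $S_q$ are the centered sums of the two kinds of summands. The identity also holds for $k=0$, with $S_p=0$.

The last term has $L^2$ norm at most $Cf/N$. Therefore $\mathbb E(L-1)^2=\delta^2/V+O(fN^{-3/2})$. The Lipschitz bound and Rosenthal's inequality give
$$\mathbb E|L-1|^3\le CN^{-3}(V+V^{3/2})\le CfN^{-3/2}.$$
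Taylor expansion of $d_t=-\log\mathbb EL^t$ now gives $d_t=t(1-t)\delta^2/(2V)+O(fN^{-3/2})$. The case $h=-1$ is symmetric.

For general $h$, split the summands into $|h|$ blocks. Give each block one summand whose parameter changes, and distribute the other summands of each kind as evenly as possible. Each block has size $\asymp N/|h|$ and variance $V/|h|+O(f)$. By data processing, $d_t$ is at most the sum of the block divergences. The unit case then gives (b).

**Part (c).** Let $X\sim P_{N,k''}$. The Doob martingale of $F(X)$ has increments $b_j(X_j-\mathbb EX_j)$, with $b_j$ predictable and $|b_j|\le C|h|/N\le C$. Hence $\log\mathbb Ee^{t(F-\mathbb EF)}\le C\iota$.

Under $P_{N,k}$ the mean of $F$ is nonpositive. The laws $P_{N,k}$ and $P_{N,k''}$ can be coupled at expected distance $|\delta||k''-k|$. Therefore $\mathbb EF(X)\le Cf|h||k''-k|/N$. ∎

### A.2 Proof of Lemma 2

Let $\mathcal A$ be the set of profiles $a$ in the support of $s$ with $\operatorname{dist}_\Sigma(Qa,\Upsilon_{|a|})\le\eta\Delta$.

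**Anchored priors.** If $\eta<c_0$, then for each $k$ the set $\mathcal A$ contains some $\rho e_k$. There is thus $\psi\in\Upsilon_\rho$ with $\|\rho Qe_k-\psi\|\le\zeta:=C\eta\Delta/r$. Since $\psi$ is nonnegative,
$$\rho\max_l\psi_l\ge\|\psi\|^2\ge(\rho-\zeta)^2.$$
So $\psi$ is within $4\zeta$ of some $\rho e_{l(k)}$, and $\|Qe_k-e_{l(k)}\|\le C\eta\Delta/r^2\le C\eta$. For small $\eta$, orthogonality makes $k\mapsto l(k)$ a permutation. The claim follows from $\|\Sigma\|\le r^2$.

**Diffuse priors.** Here $g=1$ and $\Delta\le Cr\le C\ell^2$.

*Step 1: $Q$ is close to an element of $\Gamma$ on $\mathbf 1^\perp$.* Let $u_k=e_k-e_K$ for $k<K$, and assume $2\eta<c_0$. By Definition 2, for each $j\le\ell$ there is $a$ with both $a$ and $a+ju_k$ in $\mathcal A$. Subtracting their approximations gives $y_j\in\mathbb L$ with
$$\|jQu_k-y_j\|_\Sigma\le2\eta\Delta.$$
Then $\|y_{j+1}-y_j-y_1\|_\Sigma\le6\eta\Delta<\Delta$, so $y_j=jy_1$ for all $j\le\ell$. Writing $u_k'=y_1$ and taking $j=\ell$, we get
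$$\|Qu_k-u_k'\|_\Sigma\le2\eta\Delta/\ell,\qquad \|Qu_k-u_k'\|\le C\eta\Delta/\ell^2\le C\eta.$$

The integers $u_k'\cdot u_l'$ and $u_k\cdot u_l$ differ by at most $C\eta$, so they are equal. Thus $u_k\mapsto u_k'$ is an isometry of $\mathbb L$ into itself. It is onto because it preserves covolume.

The lattice $\mathbb L$ is the root lattice $A_{K-1}$, whose automorphisms are the coordinate permutations and their negatives (Conway and Sloane, 1999, Ch. 4). Extending the map by $\mathbf 1\mapsto\mathbf 1$ therefore gives $T\in\Gamma$. Put $S=QT^{-1}$ and $E=S-\mathrm{Id}$. For unit vectors $x\perp\mathbf 1$ we have $\|Ex\|_\Sigma\le C\eta\Delta/\ell$, and hence
$$\|Ex\|\le C\eta\Delta/\ell^2,\qquad|\theta\cdot Ex|\le C\eta\Delta/(\ell r). \tag{5}$$

*Step 2: the remaining direction.* By (5) and orthogonality, $S\mathbf 1$ is within $C\eta\Delta/\ell^2$ of $\mathbf 1$ or of $-\mathbf 1$. The second case would give $\mathbf 1\cdot Qa\le-|a|+C\eta r$ for every profile. This is impossible, since $\mathbf 1\cdot Qa\ge|a|-C\eta r$ on $\mathcal A$. Hence $\|E\|\le C\eta\Delta/\ell^2$.

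Write $y=E^\top\theta=y_\perp+\tau\mathbf 1$ with $y_\perp\perp\mathbf 1$. By (5), $\|y_\perp\|\le C\eta\Delta/(\ell r)$. Since $\|\theta+y\|=\|\theta\|$,
$$\tau\,\mathbf 1\cdot(2\theta+y)=-y_\perp\cdot(2\theta+y).$$
For small $\eta$ we have $\mathbf 1\cdot(2\theta+y)\ge1$, so $|\tau|\le C\|y_\perp\|$. Orthogonality of $S$ now gives
$$\|E\theta\|=\|E^\top\theta\|\le\frac{C\eta\Delta}{\ell r},\qquad|\theta\cdot E\theta|=\tfrac12\|E\theta\|^2\le\frac{C\eta\Delta}{r^2}.$$
By the first condition of Definition 2,
$$\|E\|_\star\le C\big(r^2|\theta\cdot E\theta|+r\ell\|E\theta\|+r\ell\|E^\top\theta\|+\ell^2\|E\|\big)\le C\eta\Delta.$$
Finally, $Q-T=-E^\top Q$ and $\|\Sigma^{-1/2}Q\Sigma^{1/2}\|\le2$. Thus $\|Q-T\|_\star\le2\|E\|_\star$. ∎

## B Proof of Theorem 1

### B.1 Preliminaries

We use repeatedly that $|v\cdot b|\le\|v\|_\Sigma z(b)$ and $z(x)\le\|x\|_\Sigma/\lambda$. Abbreviate $d_t(a,v;b)=d_t(P_{a,b},P_{a+v,b})$. Lemma 1(a) gives
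$$|\partial_t^j d_t(a,v;b)|\le Cz(b)^2I(v)/m\quad(j=0,1,2),\qquad mD_{1/2}(a,a+v)\ge c_1I(v). \tag{6}$$
Taking $t=1/2$ in $w$ and applying Cauchy–Schwarz gives $\Omega(v)\le e^{-c_1I(v)}$. With $\varepsilon'=c_1\varepsilon$, it follows that
$$\Omega(v)e^{\varepsilon'I(v)}\le\Omega(v)^{1-\varepsilon},\qquad \Omega(v)e^{-\varepsilon'I(v)}\ge\Omega(v)^{1+\varepsilon}. \tag{7}$$

Put $\xi_j=\Sigma^{-1/2}\phi_j$. By (1), there is a constant $M_0$ with $\mathbb E\,\xi_j\xi_j^\top\mathbb 1\{\|\xi_j\|\le M_0\}\succeq\frac34\mathrm{Id}$.

**Lemma 3.** *Fix $\eta>0$, a sufficiently large constant $M$, and a set $\mathcal J$ of at least $m/2$ indices. With probability at least $1-e^{-cm}$, the following hold.*

*(T1) $\|\operatorname{avg}\xi_j\xi_j^\top-\mathrm{Id}\|\le0.1$, and $\operatorname{avg}\xi_j\xi_j^\top\mathbb 1\{\|\xi_j\|\le M_0\}\succeq\frac23\mathrm{Id}$.*

*(T2) For all profiles $a,a+v$ of equal size and all $t\in[0,1]$, both $\operatorname{avg}d_t(a,v;\phi_j)$ and $\operatorname{avg}d_t(a,v;\phi_j)\mathbb 1\{z(\phi_j)\le M\}$ are within $\varepsilon'I(v)/(8m)$ of $D_t(a,a+v)$.*

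*(T3) For every $Q\in O(K)$: if $\operatorname{dist}_\Sigma(Q\phi_j,\Upsilon_{r_j})\le\eta\Delta/4$ for a fraction at least $1-\eta/2$ of $\mathcal J$, then $Q$ satisfies the probability hypothesis of Lemma 2.*

*Proof.* By (1), $z(\phi)^2$ is uniformly subexponential. Bernstein's inequality gives (T1).

For (T2), the bound (6) shows that the truncation bias is an arbitrarily small multiple of $I(v)/m$ when $M$ is large. Apply Bernstein's inequality at each point of a fixed fine grid of values of $t$. Take a union bound over the at most $(r+1)^{2K}=e^{o(m)}$ pairs of profiles. The derivative bound in (6) and (T1) extend the estimate to all $t$.

For (T3), apply Hoeffding's inequality to the event $\operatorname{dist}_\Sigma(R\phi,\Upsilon_{|\phi|})\le\eta\Delta/2$, with tolerance $\eta/2$, for each of the $e^{o(m)}$ matrices $R\in\mathcal N$. Replacing $Q$ by its nearest net point changes each distance by at most $1/m\le\eta\Delta/4$. ∎

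### B.2 Proof of part (a)

Assume $\mathcal E<\infty$, and fix $v$ with $\Omega(v)=e^{-\mathcal E}$. Fix $\eta\in(0,1)$ and a small constant $\gamma>0$. Let $\mathcal H$ consist of the first $\lceil\gamma m\rceil$ indices.

Reveal the profiles outside $\mathcal H$, and condition on values satisfying (T1) and (T2). This excludes probability at most $e^{-cm}$. The revealed profiles span $\mathbb R^K$, so they fix the labelling of the columns. It therefore suffices to bound the optimal conditional probability $p_*$ of recovering $\Phi$ itself.

**A two-point bound.** Let $\mathsf P_a=\bigotimes_{j\notin\mathcal H}P_{a,\phi_j}$. For $a$ and $a+v$ in the support of $s$, set $A_0=s(a)\mathsf P_a$, $A_1=s(a+v)\mathsf P_{a+v}$ and
$$G(t)=\log\sum_yA_0(y)^{1-t}A_1(y)^t.$$
By (6) and (T1), $0\le G''\le CI(v)$.

Let $t$ minimize $G$ on $[0,1]$. Under the law proportional to $A_0^{1-t}A_1^t$, the variable $F=\log(A_1/A_0)$ has mean $G'(t)$ and variance $G''(t)$. Moreover,
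$$\sum_y\min(A_0,A_1)=e^{G(t)}\,\mathbb E\exp\big(-\max\{tF,-(1-t)F\}\big).$$
The maximum is at most $|F-\mathbb EF|$. Indeed, $\mathbb EF=0$ if $0<t<1$, while $\mathbb EF\ge0$ if $t=0$ and $\mathbb EF\le0$ if $t=1$. Jensen's inequality and (T2) give
$$\sum_y\min(A_0,A_1)\ge e^{G(t)-C\sqrt{I(v)}}\ge c\,w(a,a+v)\,e^{-\varepsilon'I(v)/2}. \tag{8}$$

**The edges inside $\mathcal H$.** For $i\in\mathcal H$, let $y_i=(\tilde W_{ij})_{j\notin\mathcal H}$. Replacing $\phi_i$ by $\phi_i+v$ multiplies the posterior probability by $L_ie^{-F_i}$, where
$$L_i=\frac{s(\phi_i+v)\mathsf P_{\phi_i+v}(y_i)}{s(\phi_i)\mathsf P_{\phi_i}(y_i)}.$$
Here $F_i$ is the log-likelihood ratio, of the truth against the replacement, for the entries $(\tilde W_{ij})_{j\in\mathcal H}$.

Let $\mathcal A$ be the set of $a$ such that $a$ and $a+v$ both lie in the support of $s$ and both have $z^2\le\gamma m$. Since $w(a,a')\le\min\{s(a),s(a')\}$, the tail bound in (1) gives $\sum_{a\notin\mathcal A}w(a,a+v)\le e^{-cm}$.

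Condition on $\phi_i=a\in\mathcal A$ and on $y_i$. By Lemma 1(a), the off-diagonal entries contribute at most $C\gamma I(v)$ to $\mathbb EF_i$. So does the diagonal entry, for which $h=v\cdot(2a+v)/2$ and $h^2\le\gamma m\|v\|_\Sigma^2$. Since $\mathbb Ee^{-F_i}=1$, we obtain $\mathbb E(F_i)_+\le C\gamma I(v)+1$. Thus $F_i\le u$ with conditional probability at least $1-\eta$, where
$$u=(C\gamma I(v)+1)/\eta.$$
Choose $\gamma$ so that $u\le\varepsilon'I(v)/2+1/\eta$.

**Combining the rows.** The variables $U_i=e^{-u}\min(1,L_i)\mathbb 1\{\phi_i\in\mathcal A\}$, for $i\in\mathcal H$, are independent and lie in $[0,1]$. By (7) and (8),
$$\mu:=\sum_{i\in\mathcal H}\mathbb EU_i\ge c\,me^{-(1+\varepsilon)\mathcal E}-e^{-cm}.$$
Let $S=\sum_iU_i\mathbb 1\{F_i\le u\}$. Then $\mathbb ES\ge(1-\eta)\mu$ and $\mathbb ES(1+S)\le2\mu+\mu^2$.

The posterior probability of the true matrix is at most $1/(1+S)$. Its expectation equals the expected sum of squared posterior probabilities, which is at least $p_*^2$. By Cauchy–Schwarz,
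$$p_*^2\le1-\mathbb E\frac S{1+S}\le1-(1-\eta)^2\frac\mu{2+\mu}.$$
Taking $\eta=1/2$ proves the stated inequality. If $me^{-(1+\varepsilon)\mathcal E}\to\infty$, then $\mu\to\infty$ for every fixed $\eta$, and so $p_*\to0$. ∎

### B.3 Proof of part (b)

We may assume $m\chi^2\ge1$, since otherwise the bound is trivial for large $C$. As $\chi\le2$, terms of the form $me^{-cm}$ are absorbed in $Ce^{-cm\chi^2}$. Call an event *negligible* if its probability is at most $Ce^{-I/\varepsilon}+Ce^{-cm\chi^2}$.

For a large constant $L_0$ and a small constant $\gamma_0$, which is chosen last, put
$$Z=\min\big\{r/\sqrt\lambda,\ L_0\sqrt{\min(I,m)}\big\}\ge1,\qquad\gamma=\gamma_0/Z.$$
Always $z(\phi_i)\le r/\sqrt\lambda$. By (1) and $I\ge c_0\log m$, the event $\max_iz(\phi_i)>Z$ is therefore negligible for large $L_0$. Note that $\gamma I\to\infty$ and $\gamma m\to\infty$.

**Lemma 4.** *Let $\Xi=\tilde W-\mathbb E[\tilde W\mid\Phi]$. The event $\|\Xi\|>\sqrt\gamma\,mf\Delta$ is negligible.*

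*Proof.* Condition on $\Phi$ and put $\varsigma^2=r^2f$. By (1), $m\varsigma^2\ge cI\ge c\log m$.

Theorem 1.1 of Bandeira and van Handel (2016) concerns a symmetric $m\times m$ matrix with independent $N(0,b_{ij}^2)$ entries on and above the diagonal. It bounds the expected norm by
$$C\max_i\Big(\sum_jb_{ij}^2\Big)^{1/2}+C\max_{i,j}|b_{ij}|\sqrt{\log m}.$$
By Gaussian symmetrization, $\mathbb E\|\Xi\|$ is at most a constant times the expectation of this expression with $b_{ij}=\Xi_{ij}$.

With probability $1-O(m^{-10})$, all $|\Xi_{ij}|$ are at most $b$, where $b=C$ if $\varsigma^2\le m^{-1/2}$ and $b=C(\varsigma+1)\log m$ otherwise. The first case uses $\mathbb P(X\ge x)\le(\mathbb EX)^x$ for Bernoulli sums and integers $x$. The second uses Bernstein's inequality. In both cases $b^2\log m\le Cm\varsigma^2$.

Bernstein's inequality for the truncated squares then gives $\max_i\sum_j\Xi_{ij}^2\le Cm\varsigma^2$ with probability $1-O(m^{-10})$. The exceptional event is handled by Cauchy–Schwarz and $\mathbb E\|\Xi\|_F^2\le Cm^2\varsigma^2$. Hence $\mathbb E\|\Xi\|\le C\varsigma\sqrt m$.

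Next we use Theorem 1.1(b) of Klein and Rio (2005). Let $S$ be the supremum of a countable family of sums $\sum_k u_k(X_k)$, where the $X_k$ are independent and each $u_k(X_k)$ is centered and lies in $[-1,1]$. Let $V_*$ be the largest variance of these sums. Then, for $x>0$,
$$\mathbb P(S\ge\mathbb ES+x)\le\exp\Big(-x\,\Psi\Big(\frac x{2\mathbb ES+V_*}\Big)\Big),\qquad\Psi(y)=\tfrac14\log\big(1+2\log(1+y)\big).$$

This applies to $S=\|\Xi\|/2=\sup\pm y^\top\Xi y/2$, taken over a dense set of unit vectors, with the fine edges as the independent variables. We have $V_*\le C\varsigma^2$. Take $x=\sqrt\gamma\,mf\Delta/4$, so that $x^2=\gamma m\varsigma^2I/16$. Then
$$\frac x{\varsigma\sqrt m}\to\infty,\qquad\frac{x^2}{\varsigma^2I}\to\infty,\qquad\frac xI=\frac{\sqrt\gamma\,r^2}{4\Delta}\ge c\sqrt\gamma\,Z^2\ge c\sqrt{\gamma_0}.$$
In particular, $x^2/(2\mathbb ES+V_*)\gg I$. For every $A$ there is $c_A>0$ with $\Psi(y)\ge\min(A,c_Ay)$. The exponent in the tail bound is therefore $\gg I$, while $\mathbb ES=o(x)$. ∎

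**Lemma 5.** *Outside a negligible event, each of the $m+1$ runs of stage one satisfies*
$$\operatorname{avg}\|\psi_j-\Pi\phi_j\|_\Sigma^2\le C\gamma\Delta^2 \tag{9}$$
*for some $\Pi\in\Gamma_s$ that depends on the run. The constant $C$ does not depend on $\gamma_0$.*

*Proof.* Fix a small constant $\eta$. We work on the event that Lemma 3 holds for all $m+1$ index sets, that $\|\Xi\|\le\sqrt\gamma\,mf\Delta$, and that
$$\Big|\frac1m\sum_{j=1}^mH_T(T'\phi_j)-\mathbb EH_T(T'\phi)\Big|\le\frac\chi{10}\qquad(T\in\Gamma\setminus\Gamma_s,\ T'\in\Gamma). \tag{10}$$
Hoeffding's inequality bounds the probability that (10) fails by $Ce^{-cm\chi^2}$. Deleting one index changes the average by at most $4/m\le\chi/10$. Now fix a run, and restrict $\Phi$ to its rows.

*Step 1: the embedding.* By Weyl's inequality, $\|XX^\top-\Phi\Phi^\top\|\le2\|\Xi\|/|\delta|$. This matrix has rank at most $2K$, so its squared Frobenius norm is at most $C\gamma m^2\Delta^2$.

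Choose $O\in O(K)$ such that $OX^\top\Phi$ is symmetric positive semidefinite. Put $E=XO^\top-\Phi$, $A_0=\Phi^\top\Phi$, $A_1=E^\top\Phi$ and $A_2=E^\top E$. Then $A_1$ is symmetric and $A_0+A_1\succeq0$. Expansion gives
$$\|XX^\top-\Phi\Phi^\top\|_F^2=\|A_2+\sqrt2A_1\|_F^2+(4-2\sqrt2)\operatorname{tr}\big(A_2(A_0+A_1)\big)+(2\sqrt2-2)\operatorname{tr}(A_2A_0).$$
All three terms are nonnegative, and $A_0\succeq cm\Sigma$ by (T1). Hence
$$\operatorname{avg}\|Ox_j-\phi_j\|_\Sigma^2\le C\gamma\Delta^2. \tag{11}$$

The same bound holds for the net point $R_0$ nearest to $O$, because $\operatorname{avg}\|x_j\|^2\le Cr^2$ and so the added error is $O(m^{-2})$. Since $\Delta\le C\lambda$, the average of $z(\cdot)^2$ over these errors is at most $C\gamma$. By (T1), the second moment matrices of $Ox_j$ and of $R_0x_j$ thus lie between $\Sigma/2$ and $2\Sigma$.

*Step 2: the tests.* Suppose that $\psi_j\in\Upsilon_{r_j}$ and $\operatorname{avg}\|\psi_j-T'\phi_j\|_\Sigma^2\le C\gamma\Delta^2$ for some $T'\in\Gamma$. Each difference belongs to $\mathbb L/K$, so it is zero or has norm at least $\Delta/K$. Consequently, for small $\gamma_0$,
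$$\operatorname{avg}z(\psi_j-T'\phi_j)\le C\gamma\Delta/\lambda\le\chi/10.$$
By (10), $\operatorname{avg}H_T(\psi_j)$ is within $3\chi/10$ of $\mathbb EH_T(T'\phi)$. The tests (2) therefore pass if $T'=\mathrm{Id}$. If $T'\notin\Gamma_s$, the test with $T=T'$ fails.

Rounding at most doubles the distance to $\phi_j$. Hence $R_0$ is feasible, and the selected $R$ has objective value at most $C\gamma\Delta^2$.

*Step 3: applying Lemma 2.* Put $Q=RO^\top$. Feasibility and Step 1 give $Q\Sigma Q^\top\preceq4\Sigma$. The matrix $\Sigma^{-1/2}Q\Sigma^{1/2}$ has norm at most $2$ and determinant $\pm1$. Its inverse transpose $\Sigma^{1/2}Q\Sigma^{-1/2}$ therefore has norm at most $2^{K-1}$. Together with (11), this yields
$$\operatorname{avg}\|\psi_j-Q\phi_j\|_\Sigma^2\le C\gamma\Delta^2. \tag{12}$$
All but a fraction $C\gamma/\eta^2$ of these norms are at most $\eta\Delta/4$. By (T3) and Lemma 2, $\|Q-T\|_\star\le C\eta\Delta$ for some $T\in\Gamma$.

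*Step 4: improving the accuracy.* Let $\mathcal J_0$ be the set of $j$ with $z(\phi_j)\le M_0$ and $\|\psi_j-Q\phi_j\|_\Sigma\le\eta\Delta$. For these indices,
$$\|\psi_j-T\phi_j\|_\Sigma\le(1+CM_0)\eta\Delta<\Delta/K$$
by our choice of $\eta$. So $\psi_j=T\phi_j$ on $\mathcal J_0$.

By (T1) and (12), $\operatorname{avg}\xi_j\xi_j^\top\mathbb 1\{j\in\mathcal J_0\}\succeq\frac12\mathrm{Id}$ for small $\gamma_0$. Restricting (12) to $\mathcal J_0$ now gives $\|Q-T\|_\star^2\le C\gamma\Delta^2$. Using (12) and (T1) again,
$$\operatorname{avg}\|\psi_j-T\phi_j\|_\Sigma^2\le C\gamma\Delta^2.$$
Since $R$ is feasible, Step 2 forces $T\in\Gamma_s$. ∎

**Analysis of stage two.** Let $\mathcal G_i$ be the event that (9), (T1) and (T2) hold for the run on $[m]\setminus\{i\}$, and let $\Pi_i$ be a permutation for which (9) holds. Both are determined by the other profiles and the edges among the other c-nodes.

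Condition on these data, with $\mathcal G_i$ holding. Since $\Pi_i$ preserves $s$, $\Sigma$ and inner products, we may take $\Pi_i=\mathrm{Id}$ when analysing (3). Each nonzero error $\psi_j-\phi_j$ has norm at least $\Delta$, so (9) gives
$$\#\{j:\psi_j\ne\phi_j\}\le C\gamma m,\qquad\sum_j\|\psi_j-\phi_j\|_\Sigma\le C\gamma m\Delta. \tag{13}$$

Suppose $\phi_i=a$ with $z(a)\le Z$, and let $a+v$ be a competitor in the support of $s$. For any $t\in[0,1]$, the probability that $a+v$ scores at least as high as $a$ in (3) is at most
$$\Big(\frac{s(a+v)}{s(a)}\Big)^t\prod_{j\neq i:\,z(\psi_j)\le M}\mathbb E\Big(\frac{P_{a+v,\psi_j}(\tilde W_{ij})}{P_{a,\psi_j}(\tilde W_{ij})}\Big)^t.$$

An index with $\psi_j=\phi_j$ contributes $e^{-d_t(a,v;\phi_j)}$. By (T2), (6) and (13), the logarithms of these factors sum to at most
$$-mD_t(a,a+v)+\big(\varepsilon'/4+C\gamma M^2\big)I(v).$$
For the other indices, apply Lemma 1(c) with $|h|\le M\|v\|_\Sigma$ and $|k''-k|\le Z\|\psi_j-\phi_j\|_\Sigma$. By (13), their logarithms sum to at most $C\gamma(M^2+MZ)I(v)$.

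Since $\gamma\le\gamma Z=\gamma_0$, all error terms total at most $\varepsilon'I(v)/2$ when $\gamma_0$ is small. Multiply by $s(a)$, optimize over $t$, and sum over $a$ and $v$. By (7),
$$\mathbb P\big(\hat a_i\ne\Pi_i\phi_i,\ z(\phi_i)\le Z,\ \mathcal G_i\big)\le\sum_{v\ne0}\Omega(v)e^{\varepsilon'I(v)/2}\le e^{-(1-\varepsilon)\mathcal E}\sum_{v\ne0}e^{-\varepsilon'I(v)/2}.$$
The lattice is $\Delta$-separated, so at most $(2j+3)^K$ of its points have norm below $(j+1)\Delta$. The last sum is thus at most $\sum_{j\ge1}(2j+3)^Ke^{-\varepsilon'j^2I/2}$, which is below one for large $m$. A union bound over $i$ gives the term $me^{-(1-\varepsilon)\mathcal E}$.

It remains to check the alignment. By (T1), every proper subspace omits at least $cm$ of the profiles. Two different permutations therefore disagree on at least $cm$ profiles. Each run has at most $C\gamma m$ errors, so $\hat\Pi_i=\Pi_0\Pi_i^{-1}$, where $\Pi_0$ is the permutation of the run on $[m]$. Every output row then equals $\Pi_0\phi_i$. ∎

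## C Remaining Proofs

### C.1 Proof of Corollary 1

In each setting we verify that the prior is anchored or diffuse, that $\chi\ge c\Delta/\lambda$, that $I\asymp\mathcal E_0$, and that for every $\varepsilon>0$ and all large $m$,
$$|\mathcal E-\mathcal E_0|\le\varepsilon\mathcal E_0+C_\varepsilon. \tag{14}$$
We also find $\chi\ge c$ in (i) and (ii), and $m\chi^2\ge cI/f$ in (iii). Thus $m\chi^2\to\infty$ above the threshold, and $I=o(m\chi^2)$ under the extra sparsity assumption. All conclusions then follow from Theorem 1.

**Setting (i).** The prior is anchored, with $g\asymp r$, $\Delta\asymp\lambda\asymp r^2$ and $I\asymp mr^2f$. The law of $\phi/r$ is fixed, and every $T\notin\Gamma_s$ changes it. For $T=J\Pi$ and $K\ge3$, this holds because $Je_k$ has a negative entry. Hence $\chi\ge c$. There are boundedly many profiles, each of probability bounded below, so $\mathcal E=\mathcal E_0+O(1)$. By (6), $\mathcal E_0\asymp I$.

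**A formula for diffuse priors.** Suppose $r\to\infty$, and fix a large constant $A$. If $\|v\|_\Sigma>A\Delta$, then $\Omega(v)\le e^{-c_1A^2I}$, so such vectors do not affect (14).

For the other vectors, $|v\cdot\phi|/r^2\le CAz(\phi)/r$. Lemma 1(b) and (1) give, uniformly,
$$mD_t(a,a+v)=4t(1-t)\,\mathcal E(a,v)+o(I),\qquad\mathcal E(a,v)=\frac{m\delta^2}8\,\mathbb E\frac{(v\cdot\phi)^2}{\operatorname{Var}(P_{a,\phi})}.$$
Consequently,
$$\min\{s(a),s(a+v)\}\,e^{-\mathcal E(a,v)-o(I)}\le w(a,a+v)\le\sqrt{s(a)s(a+v)}\;e^{-\mathcal E(a,v)+o(I)}. \tag{15}$$

**Setting (ii).** The law of $\phi/r$ converges to $\pi$, so $\Sigma\asymp r^2\mathrm{Id}$. All profiles have comparable probabilities, and a constant fraction have $a_l\ge r/2$. The prior is thus diffuse with $\ell=\lceil r/2\rceil$. Also $\Delta\asymp r$ and $I\asymp mf$.

Permutations that preserve $\pi$ preserve $s$. Every other element of $\Gamma$ changes the limiting law, so $\chi\ge c$.

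Only boundedly many $v$ satisfy $\|v\|_\Sigma\le A\Delta$. For these, $\mathcal E(a,v)$ is a Riemann sum for the expression minimized in $\mathcal E_0$, evaluated at $x=a/r$, with uniform error $o(I)$. The upper bound in (15) gives $\mathcal E\ge\mathcal E_0-o(I)$.

Conversely, take a minimizing pair $(x,v)$. The profiles with $a/r$ within a fixed small distance of $x$ contribute at least a constant to $\sum_a\min\{s(a),s(a+v)\}$. The lower bound in (15) and continuity in $x$ give (14).

**Setting (iii).** Given its size $\rho$, the profile is multinomial with parameter $\theta=\mathbf 1/K$. For any fixed positive $\theta$,
$$\Sigma=\mathbb E[\rho(\rho-1)]\,\theta\theta^\top+\mathbb E[\rho]\operatorname{diag}(\theta)\asymp r^2\theta\theta^\top+r\,\mathrm{Id}. \tag{16}$$
Thus $z(\phi)\le C+C\|\phi-\rho\theta\|/\sqrt r$, which is sub-Gaussian by Hoeffding's inequality. By Stirling's formula, the multinomial probabilities are $\asymp r^{-(K-1)/2}$ within $O(\sqrt r)$ of the mean. Hence
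$$\sum_{|a|=\rho}\min\{s(a),s(a+v)\}\ge c\,\mathbb P(r_1=\rho)\qquad\text{for }v\in\mathbb L\text{ with }\|v\|=O(\sqrt r). \tag{17}$$
The prior is therefore diffuse with $\ell=\lceil\sqrt r\rceil$.

For uniform $\theta$ we have $\lambda\asymp r$, $\Delta\asymp\sqrt r$ and $I\asymp mf/r$. All permutations preserve $s$, so $\chi=1$ if $K=2$.

For $K\ge3$, consider $H(a)=\sin((a_1-|a|/K)/\sqrt r)$. It is $C$-Lipschitz with respect to $z$, and $H(Ja)=-H(a)$. Let $k_2$ and $k_3>0$ be the second and third cumulants of a Bernoulli$(1/K)$ variable. Then
$$\mathbb E[H(\phi)\mid\rho]=\operatorname{Im}\exp\Big(-\frac{k_2\rho}{2r}-\frac{\mathrm i\,k_3\rho}{6r^{3/2}}+O(1/r)\Big)\le-\frac c{\sqrt r}.$$
Hence $\chi\ge c/\sqrt r\asymp\Delta/\lambda$, and $m\chi^2\ge cI/f$.

Finally, $\mathbb E[(v\cdot\phi)^2\mid\rho]=\rho\|v\|^2/K$ for $v\in\mathbb L$. Uniformly in $a$,
$$\frac{\operatorname{Var}(P_{a,\phi})}{|a|\rho}=\frac{p(1-p)+(K-1)q(1-q)}K+O\big(f\|\phi/\rho-\theta\|\big).$$
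It follows that $\mathcal E(a,v)=(1+o(1))\kappa m\|v\|^2/(2|a|)$. The minimum of $\|v\|^2$ over $\mathbb L\setminus\{0\}$ is $2$. Sum (15) over each size, using Cauchy–Schwarz for the upper bound and (17) for the lower bound. This gives (14). ∎

### C.2 Proof of Corollary 2

Equations (16) and (17) show that the prior is diffuse, and (16) gives the formula for $I$. A shortest vector has $\|v\|\le C\Delta/\sqrt r\le C\sqrt r$. By (6) and (17), it follows that $cI\le\mathcal E\le CI+C$. The uniform case was treated above. For nonuniform $\theta$, the recovery statements follow from Theorem 1 once we show $\chi\ge c$.

Suppose instead that, along a subsequence, the maximum in Definition 3 tends to zero for some $T\notin\Gamma_s$. Put $\xi=\Sigma^{-1/2}\phi$ and $A=\Sigma^{-1/2}T\Sigma^{1/2}$. Along a further subsequence, $\xi$ and $A\xi$ have the same weak limit. Since $\xi$ is isotropic and uniformly sub-Gaussian, the Paley–Zygmund inequality shows that $A$ is bounded. Second moments then converge, so $AA^\top\to\mathrm{Id}$. Equivalently, $T\Sigma T^\top=(1+o(1))\Sigma$ as quadratic forms.

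Now $\Sigma=r^2\theta\theta^\top+rV_\theta$, where $V_\theta=\operatorname{diag}(\theta)-\theta\theta^\top$. Evaluating on $\theta^\perp$ shows that $T\theta=\theta$, and that the forms $TV_\theta T^\top$ and $V_\theta$ agree there. Both matrices annihilate $\mathbf 1$, so they are equal.

If $T$ is a permutation, then $T\theta=\theta$ contradicts $T\notin\Gamma_s$. Otherwise $K\ge3$ and $T=J\Pi$. As $J=-\mathrm{Id}$ on $\mathbf 1^\perp$, we get $V_{\Pi\theta}=V_\theta$. For $K\ge3$, the products $\theta_k\theta_l$ with $k\ne l$ determine $\theta$. Hence $\Pi\theta=\theta$, and so $J\theta=\theta$. This makes $\theta$ uniform, a contradiction.

It remains to estimate the minimum in the formula for $I$ when $K\ge3$. If $\theta$ is rational, some fixed nonzero $v\in\mathbb L$ satisfies $\theta\cdot v=0$. The minimum is then $\asymp1/r$.

For any $\theta$, the quadratic form being minimized has determinant at most $Cr^{-(K-2)}$ on $\mathbf 1^\perp$. By Minkowski's theorem, its minimum is at most $Cr^{-(K-2)/(K-1)}$.

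For the reverse bound, fix $\varepsilon>0$. The set of $\theta$ with $|\theta\cdot v|\le\|v\|^{-(K-2+\varepsilon)}$ has measure at most $C\|v\|^{-(K-1+\varepsilon)}$. These measures are summable over $\mathbb L\setminus\{0\}$. By the Borel–Cantelli lemma, almost every $\theta$ satisfies $|\theta\cdot v|\ge c\|v\|^{-(K-2+\varepsilon)}$ for all nonzero $v\in\mathbb L$, with $c$ depending on $\theta$ and $\varepsilon$. For such $\theta$,
$$(\theta\cdot v)^2+\|v\|^2/r\ge c\,r^{-(K-2+\varepsilon)/(K-1+\varepsilon)}.$$
Letting $\varepsilon\downarrow0$ along a sequence completes the proof. ∎
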